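# Perfect Clustering by Recursive Binary Splitting Using MMD, With and Without an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarty, Chakraborty and De (2025) cluster functional data by recursive binary splits of maximal Maximum Mean Discrepancy (MMD). Their main theorem states that an oracle version of their algorithm is perfect for large $n$, when the number $K$ of populations is fixed and each has size of order $n$. We show that this fails for $K=4$. An exchange step restores it for every $K$, provided that the smallest population has at least $(n^2/2)^{1/3}$ members, and this bound is sharp. We then remove the oracle. For any finite-dimensional class of witness functions, and populations satisfying a moment condition and a no-gap condition, a data-driven splitting algorithm recovers $K$ and every label. Its error bound is essentially that of a classifier which knows the populations. For log-concave populations and witnesses of degree $m$, the exact worst-case threshold for the studentized MMD is $(\log nK)^m/m!$. Heavy-tailed populations are also covered. For fixed populations, a subquadratic version is almost surely perfect for all large $n$. It applies in particular to log-concave processes that differ only in scale.

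## 1 Introduction

A clustering procedure is called *perfect* on a dataset if it returns exactly the partition into populations. For Gaussian and sub-Gaussian mixtures, the separation of means needed for this is well understood (Giraud and Verzelen, 2019; Chen and Yang, 2021; Ndaoud, 2022). Guarantees for log-concave mixtures were given by Kannan et al. (2005), Achlioptas and McSherry (2005) and Diakonikolas et al. (2023). These compare the distance between means with the largest standard deviations, and the required ratio grows polynomially in the inverse of the smallest mixing weight. Affine-invariant conditions appear in Brubaker and Vempala (2008), Bakshi et al. (2020) and Davis et al. (2021), either for two populations or with a separation that grows with $K$. Vankadara et al. (2021) treat kernel clustering of nonparametric mixtures, and Boedihardjo and Xie (2026) study when two log-concave laws can be separated by a quadratic classifier.

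Functional data have a special feature: fixed populations with the same mean and the same support can be mutually singular. Cuesta-Albertos and Dutta (2016) and Delaigle et al. (2019) use such infinite-dimensional effects to obtain vanishing error rates. Perfect clustering asks for more, namely no error among all $n$ labels.

Chakrabarty, Chakraborty and De (2025), cited below as CCD, proposed the algorithm CURBS-I for this task. It splits the data greedily so as to maximize a weighted MMD, and repeats until every part passes a single cluster check. Their Theorem 2 concerns an oracle version, CURBS-I\*, which knows the empirical distribution of each population, and hence the labels. It asserts perfect clustering for all sufficiently large $n$ if every population has a proportion bounded away from zero. No guarantee is given without the oracle.

We remove the oracle by using two ideas. First, the witness functions of the MMD are normalized by their standard deviations in the two populations being compared. Second, a set is split only where the MMD from one of its parts jumps over an interval containing no observation. A population without gaps can lose only a few members in such a split, however large it is. This is why the required separation does not depend on the mixing weights.

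Our contributions are the following.

1. In the oracle scenario, we give a counterexample to Theorem 2 of CCD and repair the algorithm. We replace the asymptotic assumption by an explicit and sharp condition on the sizes (Theorem 1).
2. Without the oracle, we prove a finite-sample guarantee of perfect clustering. The number of populations is unknown and may grow, the sizes may be very unequal, and the populations may be heavy-tailed or multimodal (Theorem 2).
3. For log-concave populations, the guarantee attains the exact worst-case threshold, including its constant, in every degree. For polynomial tails and linear witnesses, it has the optimal order (Theorem 3).
4. In the asymptotic regime of CCD, we obtain their conclusion almost surely, without the oracle and with $o(n^2)$ operations, under a growth condition of optimal order (Theorem 4).

Several ingredients are classical. The studentized criterion goes back to Anderson and Bahadur (1962); see also Lanckriet et al. (2002) and Harchaoui et al. (2007). Splitting at an empty margin is the idea of maximum margin clustering (Xu et al., 2004). The exchange step is Hartigan's (1975), and refining a rough partition on independent data is standard (for example, Abbe et al., 2016).

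Section 2 introduces the separation measure and Section 3 the algorithms. Sections 4 and 5 give the results with and without the oracle. Section 6 records their limitations.

## 2 Prologue: A studentized MMD

Write $Pf=\int f\,dP$, and let $\sigma_P(f)$ be the standard deviation of $f$ under $P$. For a class $\mathcal G$ of functions,
$$\mathrm{MMD}_{\mathcal G}(P,Q)=\sup_{f\in\mathcal G}|Pf-Qf|$$
(Gretton et al., 2006). If $\mathcal G$ is the unit ball of the reproducing kernel Hilbert space of a kernel $k$, this is the distance between the mean embeddings of $P$ and $Q$. The kernel is *characteristic* if the embedding is injective.

Let $\mathcal F$ be a vector space of measurable functions which contains the constants and has finite dimension $D$. The *studentized MMD* is
$$\Lambda(P,Q)=\max_{f\in\mathcal F}\frac{|Pf-Qf|}{\sigma_P(f)+\sigma_Q(f)}. \tag{1}$$
Throughout, $0/0=0$ and $c/0=\infty$ for $c>0$. We call the fraction in (1) the *ratio* of $f$. The main example is the space $\mathcal F_{m,d}$ of polynomials of degree at most $m$ in $d$ scores $\xi_1(x),\dots,\xi_d(x)$, such as the first $d$ basis coefficients of a curve $x$.

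**Definition.** A law $P$ is *$M$-regular* for $\mathcal F\subset L^2(P)$ if the following hold.

- **(A1)** $P(f-Pf)^4\le M\sigma_P(f)^4$ for all $f\in\mathcal F$.
- **(A2)** If $g=\max_j|f_j|$ for finitely many $f_j\in\mathcal F$, and $0<\rho\le1$, then
$$\min\{P(g\le1),P(g>1)\}\le (M/\rho)\,P(1<g<1+\rho).$$

Condition (A2) says that $P$ has no gaps. Some such condition is needed to identify $K$, since otherwise a mixture of two populations could itself count as a population. Regularity is preserved, with a different $M$, when $P$ is reweighted by a density bounded above and away from zero.

Define the tail function
$$\psi_P(t)=\sup_{f\in\mathcal F}P\{|f-Pf|>t\sigma_P(f)\}\le t^{-2}.$$
A law on $\mathbb R^d$ is $(-1/\alpha)$-concave if it has a density $p$ on an affine subspace, of dimension $d'$ say, such that $p^{-1/(\alpha+d')}$ is convex. This class contains all log-concave laws and the multivariate $t$ laws with $\alpha$ degrees of freedom.

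**Proposition 1.** *Let $\mathcal F=\mathcal F_{m,d}$.*

*(a) If the law of the scores is $(-1/\alpha)$-concave with $\alpha>4m$, then $P$ is $M$-regular and $\psi_P(t)\le Ct^{-\alpha/m}$. Here $M$ and $C$ depend only on $m$ and $\alpha$.*

*(b) If this law is log-concave, then for every $\varepsilon>0$ and all $u\ge u_0(m,\varepsilon)$,*
$$\psi_P\big((1+\varepsilon)u^m/m!\big)\le e^{-u}.$$

## 3 Clustering Methodology

The observations $X_1,\dots,X_n$ are independent, and $X_i$ has law $P_{z_i}$ for an unknown label $z_i\in\{1,\dots,K\}$. Population $a$ has $n_a$ observations, and $\nu=\min_a n_a$. Observations are identified by their indices. For a set $A$ of observations, $\widehat P_A$ is its empirical law and $\sigma_A=\sigma_{\widehat P_A}$.

### 3.1 Greedy splitting with an exchange step

We first recall the algorithm of CCD. For a characteristic kernel, let
$$d_w(A,B)=\frac{|A||B|}{|A|+|B|}\,\mathrm{MMD}^2(\widehat P_A,\widehat P_B).$$

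Their Algorithm BS starts with $A=\emptyset$ and $B=E$. It moves observations to $A$ one at a time, each time maximizing $d_w(A,B)$. Let $w_r$ be the value after $r$ moves, for $1\le r<|E|$. Let $N_{\max}$ and $N_{\min}$ be the positions of its maximum and minimum. The output is the split at $N_{\max}$.

Their Algorithm SCC computes $V=\max_r w_r/\min_r w_r$ and
$$W=\begin{cases}(N_{\min}/N_{\max})^2,&N_{\min}>N_{\max},\\ \{(|E|-N_{\min})/(|E|-N_{\max})\}^2,&N_{\min}<N_{\max},\end{cases}$$
which they write as $R/H$. It accepts $E$ as a single cluster if $|V-W|>|V-1|$, that is, if $2V<1+W$. A set with $w_r\equiv0$ is accepted. CURBS-I applies BS recursively until all parts are accepted.

We define **Algorithm CURBS-E** by adding one step after each call of BS: while moving a single observation in either direction strictly increases $d_w$ and leaves both sides nonempty, make such a move.

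### 3.2 Splitting at gaps

The inputs are now $\mathcal F$ and an upper bound $J$ on $K$. Put
$$\rho=1/\log n,\qquad \tau=(\log n)^{-1/2},\qquad s=J^3D(\log n)^3.$$

**Algorithm GS: Gap Splitting**

*Input:* sets of observations $E\subseteq H$.

Search for $A\subset E$ and a nonempty $\mathcal G\subset\mathcal F$ with $|\mathcal G|\le J$ such that $g(x)=\mathrm{MMD}_{\mathcal G}(\delta_x,\widehat P_A)$ satisfies the following.

1. Both $A$ and $E\setminus A$ have at least $s$ members.
2. $g\le1$ on $A$, and $g\ge1+\rho$ on $E\setminus A$.
3. No observation of $H$ has $1<g<1+\rho$.

*Output:* any such split $(A,E\setminus A)$. If there is none, accept $E$ as a single cluster.

A *witness* for a pair of sets $(A,B)$ is an $f\in\mathcal F$ whose ratio for $(\widehat P_A,\widehat P_B)$ is at least $(1-\rho)\Lambda(\widehat P_A,\widehat P_B)$. One can be computed from $O(\log n)$ linear systems, as shown in the proof of Theorem 4.

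**Algorithm PC: Pairwise Classification**

*Input:* clusters $C_1,C_2,\dots$ and a new observation $x$.

1. For each pair of clusters $C_a,C_b$, compute a witness for all $A\subseteq C_a$ and $B\subseteq C_b$ with $|A|\ge(1-\tau)|C_a|$ and $|B|\ge(1-\tau)|C_b|$. Keep the triple $(A,B,f)$ with the largest ratio.
2. Say that $a$ beats $b$ if $|f(x)-\widehat P_Af|/\sigma_A(f)<|f(x)-\widehat P_Bf|/\sigma_B(f)$.

*Output:* the cluster that beats all others, or an arbitrary cluster if there is none.

Ties are broken by fixed rules which ignore the names of the clusters.

**Algorithm CURBS-G**

1. Assign each observation to $H$ or $H'$ by a fair coin.
2. Apply GS recursively, starting from $E=H$, until every part is accepted.
3. Label $H'$ by PC, using the clusters of Step 2.
4. Relabel $H$ by PC, using the clusters of $H'$ from Step 3.

*Output:* the partition given by the labels from Steps 3 and 4.

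### 3.3 A fast version for fixed populations

GS and PC involve exhaustive searches. The next algorithm confines these to a very small initial sample. Fix $\gamma\in(0,1)$. For each power of two $N$, let $\mathcal F_N$ be a space as in Section 2, of dimension $O(N^\gamma)$.

**Algorithm CURBS-D: Doubling**

1. Let $N$ be the largest power of two not exceeding $\sqrt{\log n}$. Apply CURBS-G to the first $N$ observations, with $\mathcal F_N$ and $J=\lceil\log N\rceil$.
2. Label observations $N+1,\dots,\min(2N,n)$ by PC, using the current clusters, the space $\mathcal F_N$, $\tau=0$ and $\rho=1/\log N$.
3. Stop if $2N\ge n$. Otherwise double $N$ and return to Step 2.

## 4 Oracle analysis

The oracle of CCD replaces the embedding $k(X_i,\cdot)$ of each observation by the embedding of the empirical law of its population. A star marks the resulting algorithms. We assume that the $K$ empirical laws are distinct.

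**Theorem 1.**

*(a) If $2\nu^3\ge n^2$, then CURBS-E\* is perfect, for every $K$ and every characteristic kernel. For $K\le3$, so is CURBS-I\*.*

*(b) Let $K\ge3$ and $2\le\nu\le(K-1)^2/2$. There are a characteristic kernel and $K$ populations of size $\nu$ on which both algorithms return a single cluster. Thus the constant $2$ in (a) cannot be increased.*

*(c) There are a Gaussian kernel and four fixed populations such that CURBS-I\* is not perfect for the sizes $(\ell,4\ell,4\ell,40\ell)$, for all large $\ell$.*

**Remark 1.** Lemma 3 of CCD asserts that BS\* moves each population in one uninterrupted run. In our example, one population is interrupted and then cut by the output split. The example therefore also contradicts their Theorem 3, on the order preserving property of Sarkar and Ghosh (2020), when two clusters are requested.

## 5 Analysis without the oracle

### 5.1 Finite samples

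Let $\Lambda=\min_{a\ne b}\Lambda(P_a,P_b)$ and $\psi=\max_a\psi_{P_a}$. We set $\Lambda=\infty$ if $K=1$, and $\psi(\infty)=0$.

A classifier which knew the populations could run PC with the true optimal witnesses, means and variances. By a union bound, it would make some error with probability at most $nK\psi(t)$, for any $t<\Lambda$. Our main theorem gives almost the same bound without this knowledge.

**Theorem 2.** *For all $M$ and $\varepsilon\in(0,1)$ there is $C_0=C_0(M,\varepsilon)$ with the following property. Suppose that the populations are $M$-regular for $\mathcal F$, and that*
$$K\le J,\qquad \nu\ge6J^3D(\log n)^3,\qquad \min(n,\Lambda)\ge C_0 .$$
*Then*
$$\Pr(\text{CURBS-G is not perfect})\le 2nK\,\psi\big((1-\varepsilon)\Lambda\big)+n^{-2}.$$

Point masses are regular, so the oracle scenario corresponds to the degenerate case $\Lambda=\infty$. The next theorem shows that the bound gives the right thresholds.

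**Theorem 3.** *Fix $m\ge1$ and $\varepsilon\in(0,1)$, and take $\mathcal F=\mathcal F_{m,d}$. Let $n\to\infty$, with $d$, $K\le J$ and the populations depending on $n$, and with $\nu\ge6J^3D(\log n)^3$.*

*(a) If the scores are log-concave in each population and*
$$\Lambda\ge(1+\varepsilon)\frac{(\log nK)^m}{m!},$$
*then CURBS-G is perfect with probability tending to one.*

*(b) If $2\le K\le d+1$ and $n_1\ge n/2$, then for large $n$ there are log-concave populations on $\mathbb R^d$ with*
$$\Lambda\ge(1-\varepsilon)\frac{(\log nK)^m}{m!}$$
*on which every procedure is perfect with probability tending to zero.*

*(c) If the scores are $(-1/\alpha)$-concave for a fixed $\alpha>4m$, the conclusion of (a) holds when $\Lambda/(nK)^{m/\alpha}\to\infty$. For $m=1$ and two translates of a $t_\alpha$ law with $n_1=n_2$, the conclusion of (b) holds when $\Lambda/n^{1/\alpha}\to0$.*

*In the negative statements, the observations come in uniformly random order, and the procedure may know the populations and their sizes.*

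**Remark 2.** The algorithm adapts to the tails. For Gaussian populations and $m=1$, we have $\psi(t)\le e^{-t^2/2}$, so $\Lambda\ge(1+\varepsilon)\sqrt{2\log nK}$ suffices. With a common covariance, $2\Lambda$ is the smallest Mahalanobis distance. For fixed $K$, this recovers the known cutoff $8\log n$ for its square (Chen and Yang, 2021; Ndaoud, 2022).

### 5.2 Fixed functional populations

We return to the regime of CCD. The populations are fixed, and the data are the first $n$ terms of a sequence with $\liminf_n n_a/n>0$ for every $a$. Write $\Lambda^{(N)}$ and $\psi^{(N)}$ for the quantities associated with $\mathcal F_N$, and $\Lambda_d$ for the separation in $\mathcal F_{m,d}$.

**Theorem 4.** *CURBS-D uses at most $n^{1+2\gamma+o(1)}$ arithmetic operations and evaluations of basis functions. Moreover, the following hold.*

*(a) Suppose that the populations are $M$-regular for every $\mathcal F_N$ and that $\Lambda^{(N)}\to\infty$. Suppose also that, for some $\varepsilon\in(0,1)$,*
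$$\sum_{N=2^j}N\,\psi^{(N)}\big((1-\varepsilon)\Lambda^{(N)}\big)<\infty .$$
*Then almost surely there is $n^*$ such that CURBS-D is perfect for every $n\ge n^*$.*

*(b) For log-concave scores and $\mathcal F_N=\mathcal F_{m,\lfloor N^{\gamma/m}\rfloor}$, these hypotheses hold if*
$$\liminf_{d\to\infty}\frac{\Lambda_d}{(\log d)^m}>\frac{(m/\gamma)^m}{m!}.$$

*(c) For every $c<1/m!$ and every procedure, there are two fixed log-concave laws on $\ell^2$, with the coordinates as scores, such that $\liminf_d\Lambda_d/(\log d)^m\ge c$ and $\liminf_n\Pr(\text{perfect})=0$. Here the labels are independent fair coins.*

Thus $(\log d)^m$ is the correct order of growth. For $m=1$ the constant $1$ is also correct, since $\gamma$ can be taken close to $1$. Differences of scale lie far above this threshold.

**Corollary 1.** *Let the scores be the coefficients in an orthonormal basis of an infinite-dimensional separable Hilbert space. Take $m=2$ and $\gamma<1/2$. In each of the following cases, CURBS-D uses $o(n^2)$ operations and is almost surely perfect for all large $n$.*

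*(a) $P_a$ is the law of $\mu_a+c_aZ$, where $Z$ is centred and log-concave with injective covariance, the $c_a>0$ are distinct, and the $\mu_a$ are arbitrary.*

*(b) The scores are independent, centred and log-concave with variances $\theta_{ja}>0$, and $\liminf_j|\log(\theta_{ja}/\theta_{jb})|>0$ for $a\ne b$.*

*(c) The coefficients are $c_a\sqrt{\theta_j}Z_j$, with distinct $c_a>0$, $\theta_j>0$ and independent $t_3$ variables $Z_j$. In this case we use the logarithms of their absolute values as scores.*

This covers all the scale and eigenvalue models simulated by CCD (their Models 1(b), 2(b), 3, 5(b), 6(b), 7(b) and 8) when the defining series are not truncated.

## 6 Epilogue

Recursive splitting by MMD can cluster perfectly without an oracle, and in the worst case over log-concave populations the missing knowledge costs nothing to first order. Three limitations remain. Theorem 2 is a statistical guarantee for an algorithm that takes exponential time, and CURBS-D is fast at the price of a very large $n^*$. The constants in Theorem 4(b) and (c) differ for $m\ge2$. Finally, our data-driven algorithms use studentized witnesses, and we make no claim about the data-driven CURBS-I with a fixed Laplacian kernel.

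## 7 Proofs and technical details

The Supplementary Material after the references proves the results in the order stated.

# Supplementary Material

## Proof of Proposition 1

*(a)* We use the dilation inequality of Fradelizi (2009, Theorem 2 and Fact 2), whose log-concave case is due to Nazarov et al. (2002). Let $g$ be a maximum of finitely many absolute values of polynomials of degree at most $m$. Let $T_m$ be the Chebyshev polynomial, $c>0$, $h>0$ and $q=P(g>c)$. For a $(-1/\alpha)$-concave law, the inequality reads
$$P\{g>cT_m(1+2h)\}\le q\,\{1+h(1-q^{1/\alpha})\}^{-\alpha}. \tag{2}$$

Take $g=|f-Pf|$ and $c=2\sigma_P(f)>0$, so that $q\le1/4$. Since $T_m$ has degree $m$, (2) gives $\psi_P(t)\le Ct^{-\alpha/m}$. As $\alpha>4m$, this implies (A1).

For (A2), take $c=1$. Since $T_m(1)=1$, there is $c_m\in(0,1]$ such that $h=c_m\rho$ satisfies $T_m(1+2h)<1+\rho$ for all $\rho\in(0,1]$. We have $1-q^{1/\alpha}\ge(1-q)/\alpha$. By Bernoulli's inequality, the right side of (2) is then at most $q/\{1+h(1-q)\}$. Hence
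$$P(1<g<1+\rho)\ge \tfrac h2q(1-q)\ge\tfrac h4\min(q,1-q).$$

*(b)* We may assume $Pf=0$ and $\sigma_P(f)=1$. Put $t=(1+\varepsilon)u^m/m!$. Conditioning $P$ on larger and larger balls, it suffices to prove $\mu(|f|\ge t)\le e^{-u}$ for compactly supported log-concave $\mu$ with $\mu f^2\le1+\varepsilon$.

We use the localization theorem of Fradelizi and Guédon (2004). Consider the log-concave laws on a compact convex set that satisfy one constraint $\mu\phi\ge0$, with $\phi$ continuous. A convex upper semicontinuous functional attains its maximum over these laws at a point mass, or at a law with log-affine density on a segment. We apply this with $\phi=1+\varepsilon-f^2$ and the functional $\mu(|f|\ge t)$.

Point masses give the value zero when $u$ is large. On a segment, $f$ is a univariate polynomial. After an affine change of variable, $\mu$ is uniform or has density proportional to $e^{-x}$ on some $[0,\ell]$. Choose $\ell_0$ so that every polynomial $p$ of degree at most $m$ satisfies
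$$\int_0^\infty p^2e^{-x}dx\le(1+\varepsilon)^{1/2}\int_0^{\ell_0}p^2e^{-x}dx .$$

Suppose that $\mu$ is uniform or that $\ell\le\ell_0$. After rescaling to $[0,1]$, its density is at least $e^{-\ell_0}$. Equivalence of norms then bounds $|f|$ on the segment by a constant $C(m,\varepsilon)$, which is less than $t$ for large $u$.

If $\ell>\ell_0$, then $\int_0^\infty f^2e^{-x}dx\le(1+\varepsilon)^{3/2}$. The Laguerre polynomials $L_j$ are orthonormal for the weight $e^{-x}$ and have leading coefficients $(-1)^j/j!$. By the Cauchy–Schwarz inequality, for large $u$,
$$\max_{[0,u]}|f|\le(1+\varepsilon)^{3/4}\max_{[0,u]}\Big(\sum_{j=0}^m L_j^2\Big)^{1/2}=(1+\varepsilon)^{3/4}(1+o(1))\frac{u^m}{m!}<t .$$
Therefore $\mu(|f|\ge t)\le\mu(x>u)\le e^{-u}$. ∎

## Proof of Theorem 1

Consider a union of at least two whole populations, and denote its size by $n$. Let $y_a$ be the embedding of the $a$-th empirical law minus the overall mean. The $y_a$ are distinct and $\sum_a n_ay_a=0$. If $A$ has $r$ members whose vectors sum to $S$, then
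$$d_w^*(A,A^c)=\frac{n\|S\|^2}{r(n-r)}. \tag{3}$$
So BS\* always moves an available observation with the largest gain
$$e_a=2\langle S,y_a\rangle+\|y_a\|^2 .$$

When only members of population $a$ are moved, $S=v+ry_a$ for a fixed $v$. Then (3) equals
$$\frac{\|v\|^2}{r}+\frac{\|v+ny_a\|^2}{n-r}-n\|y_a\|^2 . \tag{4}$$
This is strictly convex in $r$ unless it vanishes identically.

The first observation moved has maximal norm $L$; say it belongs to population 1. Since $\langle y_1,y_b\rangle<L^2$ for $b\ne1$, all of population 1 is moved first. Hence $w_r=nrL^2/(n-r)$ for $r\le n_1$.

*(a)* The hypothesis passes to unions of whole populations, and it forces $n_1\ge2$. By (3), a split whose smaller side has $p$ members has value at most $npL^2/(n-p)$. So every split with value at least $w_{n_1}$ has at least $n_1$ members on each side. In particular $n_1\le N_{\max}\le n-n_1$, and therefore
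$$W\le n^2/n_1^2\le2n_1 .$$
Also $n\le n_1\sqrt{2n_1}\le n_1(2n_1-1)$, which gives
$$2V\ge\frac{2w_{n_1}}{w_1}=2n_1+\frac{2n_1(n_1-1)}{n-n_1}\ge2n_1+1\ge1+W .$$
Thus SCC\* rejects.

The exchange step terminates because the value strictly increases. At termination, each side has at least $n_1\ge2$ members. If a population had members on both sides, strict convexity of (4) would give an improving move. So both sides are unions of whole populations. A single population has $w_r\equiv0$ and is accepted. Induction proves the first claim.

For $K\le3$, it suffices by (4) to show that each population is moved in one run. Only $K=3$ needs an argument. After population 1, suppose that $p,q\ge1$ members of populations $a,b$ remain, and put $v=y_a-y_b$. Then $S=-py_a-qy_b$, so
$$e_a-e_b=-(2p-1)\langle v,y_a\rangle-(2q-1)\langle v,y_b\rangle .$$
Suppose that $a$ is chosen. If $\langle v,y_a\rangle>0$, this difference increases as $p$ decreases. Otherwise $\langle v,y_b\rangle<\langle v,y_a\rangle\le0$, and the difference is always positive. In both cases $a$ is chosen until it is exhausted.

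*(b)* Take point masses at the points of $\{1,\dots,K\}$, and the diagonal kernel with entries $1+\eta,1,\dots,1$, where $\eta>0$. Then $\|y_1\|^2-\|y_a\|^2=\eta(1-2/K)>0$ for $a\ge2$, so population 1 is moved first. For $a,b\ge2$, the difference $e_a-e_b$ is twice the difference between the numbers of their members already moved. So each population is moved in one run.

At $r=j\nu+i$ with $0\le i\le\nu$, formula (3) gives
$$\lim_{\eta\to0}w_r=\nu-\frac{n\,i(\nu-i)}{r(n-r)} .$$
In the first run, the subtracted term is $n(\nu-i)/(n-i)$. This decreases in $i$ and exceeds $\nu-1$ at $i=1$. The last run is symmetric. In the other runs the term is at most $\nu/2\le\nu-1$. So the limit is maximal exactly at the multiples of $\nu$, and minimal exactly at $1$ and $n-1$.

For $\eta>0$, we have $w_{j\nu}=\nu\{1+\eta(K-j)/(jK)\}$ and $w_{n-1}<w_1$. Thus $N_{\max}=\nu$ and $N_{\min}=n-1$ for small $\eta$. The hypothesis says that $2\nu^3\le(n-\nu)^2$, so
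$$\lim_{\eta\to0}2V=\frac{2\nu(n-1)}{n-\nu}\le\frac{(n-1)^2}{\nu^2}=W .$$
Hence SCC\* accepts the whole dataset for small $\eta$. With $\nu=\lfloor(K-1)^2/2\rfloor$ and $K\to\infty$, we have $2\nu^3/n^2\to1$.

*(c)* First consider the planar vectors
$$y_1=(8,0),\qquad y_2=(1,1),\qquad y_3=(0,6),\qquad y_4=(-0.3,-0.7),$$
which are centred for the sizes $(\ell,4\ell,4\ell,40\ell)$. Population 1 is moved first. We have $\|y_2\|>\|y_4\|$ and $\langle y_a,y_2-y_4\rangle>0$ for $a\le3$. So population 4 is not touched while a member of population 2 remains.

At $r=\ell$, we have $e_2-e_3=16\ell-34$. This difference falls by $8$ with each move from population 2, and by $60$ with each move from population 3. The path therefore consists of population 1, then $2\ell+O(1)$ members of population 2, then population 3, then the rest of population 2, and finally population 4. The limits at the four breakpoints, as $\ell\to\infty$, are as follows.

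| $r/\ell$ | 1 | 3 | 7 | 9 |
|---|---|---|---|---|
| $S/\ell$ | $(8,0)$ | $(10,2)$ | $(10,26)$ | $(12,28)$ |
| $w_r/n$ | $64/48$ | $104/138$ | $776/294\approx2.64$ | $928/360\approx2.58$ |

The curve increases on the first run, decreases on the last, and is convex on each run. For large $\ell$, its maximum is therefore at the third breakpoint, where population 2 is cut. Whether SCC\* accepts or rejects, CURBS-I\* is not perfect.

Now take point masses at these four vectors and $k(x,y)=\exp(-\|x-y\|^2/h^2)$. The Gram matrix of the centred embeddings does not depend on $\ell$. After multiplication by $h^2/2$, it converges to $(\langle y_a,y_b\rangle)$ as $h\to\infty$. All the inequalities above are strict, and the limiting breakpoints and values depend continuously on this matrix. So the conclusion holds for a fixed large $h$. ∎

## Proof of Theorem 2

Define
$$\Delta(P,Q)=\sup_{f\in\mathcal F}|P(f\le0)-Q(f\le0)|.$$
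Since $\mathcal F$ contains the constants, $P(f\in I)$ and $Q(f\in I)$ differ by at most $2\Delta(P,Q)$ for every interval $I$.

**Lemma 1.** *Let $P$ be $M$-regular, and let $Q$ be finitely supported with $\Delta(P,Q)\le\eta\le\eta_0(M)$. Then every $f\in\mathcal F$ satisfies*
$$\sigma_P(f)\le(1+C_M\eta^{1/3})\sigma_Q(f),\qquad |Pf-Qf|\le2\sigma_P(f)+2\sigma_Q(f).$$

*Proof.* The closed intervals $Pf\pm2\sigma_P(f)$ and $Qf\pm2\sigma_Q(f)$ contain $f$ with $Q$-probability at least $3/4-2\eta$ and $3/4$, respectively. So they intersect, which gives the second inequality.

For the first, assume $Pf=0$ and $\sigma_P(f)=1$. Let $h$ be $f$ clipped to $[-T,T]$, with $T=\eta^{-1/3}$. By (A1), $P(f-h)^2\le M/T^2$, so $\sigma_P(h)\ge1-\sqrt M/T$. Integrating distribution functions gives $|Ph-Qh|\le2T\eta$ and $|Ph^2-Qh^2|\le2T^2\eta$. Clipping does not increase variance, so
$$\sigma_Q^2(f)\ge\sigma_Q^2(h)\ge\sigma_P^2(h)-6T^2\eta\ge1-C_M\eta^{1/3}. \qquad ∎$$

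Fix a finite $\lambda\in[C_0,\Lambda]$ and put $t=(1-\varepsilon)\lambda$. It suffices to bound the failure probability by $2nK\psi(t)+n^{-2}$. Below, $C$ depends only on $M$. The symbol $o(1)$ denotes a quantity tending to zero as $\min(n,\lambda)\to\infty$, uniformly for given $M$. We write $\sigma_a=\sigma_{P_a}$.

**Lemma 2.** *Suppose that $\Delta(P_a,\widehat P_A)$ and $\Delta(P_b,\widehat P_B)$ are $o(1)$, and that $f$ has ratio at least $(1-o(1))\lambda$ for $(\widehat P_A,\widehat P_B)$. Let $X\sim P_a$ be independent of $(A,B,f)$. Then $a$ beats $b$ at $X$ with probability at least $1-\psi(t)$.*

*Proof.* Put $t'=(1-\varepsilon/2)\lambda$. With probability at least $1-\psi(t)$, we have $|f(X)-P_af|\le t\sigma_a(f)$. In that case Lemma 1 gives
$$|f(X)-\widehat P_Af|\le(t+2)\sigma_a(f)+2\sigma_A(f)\le t'\sigma_A(f).$$
The ratio of $f$ exceeds $t'$, so $|\widehat P_Af-\widehat P_Bf|>t'\{\sigma_A(f)+\sigma_B(f)\}$. It follows that $|f(X)-\widehat P_Bf|>t'\sigma_B(f)$. With our conventions for division by zero, these inequalities show that $a$ beats $b$. ∎

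For each pair $a\ne b$, fix $f_{ab}=f_{ba}\in\mathcal F$ such that
$$|P_af_{ab}-P_bf_{ab}|=1,\qquad \sigma_a(f_{ab})+\sigma_b(f_{ab})\le1/\lambda. \tag{5}$$

**Step 1: Good events.** Let $H_a$ and $H'_a$ be the parts of population $a$ in $H$ and $H'$. By Hoeffding's inequality, all these sets have at least $\nu/3\ge2s$ members, except with probability $2Ke^{-\nu/18}$. Condition on coins for which this holds.

Let $\mathcal C$ consist of the sets $\{f\le0\}$, $\{g\le1\}$, $\{g>1\}$ and $\{1<g<1+\rho\}$. Here $f\in\mathcal F$, and $g$ is a maximum of at most $J$ absolute values of members of $\mathcal F$. The sets $\{f\le0\}$ have VC dimension at most $D$. Each of the other types is a fixed Boolean combination of at most $4J$ of them. So $\mathcal C$ has at most $4(2n+1)^{4JD}$ traces on any $2n$ points.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $\widehat P$ be the empirical law of $N$ independent draws from $P$. Let $\beta\ge\log\mathbb S+\log(4/\delta)$, where $\mathbb S$ bounds the number of traces on $2N$ points. With probability at least $1-2\delta$, all $U\in\mathcal C$ satisfy
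$$|P(U)-\widehat P(U)|\le2\sqrt{\max\{P(U),\widehat P(U)\}\,\beta/N}.$$
Consequently,
$$P(U)\le2\widehat P(U)+\frac{4\beta}N,\qquad \widehat P(U)\le2P(U)+\frac{4\beta}N,\qquad \Delta(P,\widehat P)\le2\sqrt{\frac\beta N}. \tag{6}$$
Apply this to all $H_a$ and $H'_a$, with $\delta=n^{-4}$ and $\beta=CJD\log n$. The last bound in (6) is then at most $C/\log n$. The exceptional events so far have total probability at most $n^{-2}$. Off these events,
$$|A\,\triangle\,H_a|=o(|H_a|)\quad\text{implies}\quad\Delta(P_a,\widehat P_A)=o(1), \tag{7}$$
and likewise for $H_a'$.

Except with further probability $nK\psi(t)$, we also have
$$|f_{ab}(x)-P_af_{ab}|\le t\sigma_a(f_{ab})\qquad\text{for all }a\ne b\text{ and }x\in H_a. \tag{8}$$

**Step 2: There are at most $K$ clusters.** Let $g$ be the function used in a split. By condition 3 of GS and (6), $P_a(1<g<1+\rho)\le4\beta/|H_a|$ for every $a$. By (A2) and (6), one of the sets $\{g\le1\}$ and $\{g>1\}$ contains at most
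$$\kappa=8M\beta/\rho+4\beta\le CJD(\log n)^2$$
members of $H_a$. Call it the minor side for $a$.

The *home* of population $a$ is initially $H$. Whenever its home is split, its new home is the part not on its minor side. A member of $H_a$ outside the home of $a$ is a *stray*. Each split creates at most $K\kappa$ strays. After $j\le K$ splits, the number of strays is therefore at most
$$K^2\kappa\le Cs/\log n<s. \tag{9}$$
Each of the $j+1$ current clusters has at least $s$ members, so it is the home of some population. Hence $j+1\le K$, and a $K$-th split never occurs.

**Step 3: A common home is split.** Suppose that $E$ is the home of $a$ and of another population. Put $A=E\cap H_a$. By (9), both $A$ and $E\setminus A$ have at least $s$ members, and (7) applies to $A$.

Fix any $b\ne a$ and write $f=f_{ab}$. By (5), $\sigma_a(f)\le1/\lambda$ and $t\sigma_a(f)\le1$. Using (8), (7) and Chebyshev's inequality, we obtain
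$$\begin{aligned}|\widehat P_Af-P_af|&\le\sqrt\lambda\,\sigma_a(f)+t\sigma_a(f)\,\widehat P_A\{|f-P_af|>\sqrt\lambda\,\sigma_a(f)\}\\&\le\lambda^{-1/2}+\lambda^{-1}+o(1)\le\varepsilon/4 .\end{aligned}$$
Put $r_b=t\sigma_a(f)+\varepsilon/4\le1$. Then $|f-\widehat P_Af|\le r_b$ on $H_a$. Since $t\{\sigma_a(f)+\sigma_b(f)\}\le1-\varepsilon$, on $H_b$ we have
$$|f-\widehat P_Af|\ge1-t\sigma_b(f)-\varepsilon/4\ge r_b+\varepsilon/2\ge(1+\rho)r_b .$$
For $\mathcal G=\{f_{ab}/r_b:b\ne a\}$, it follows that $g\le1$ on $H_a$ and $g\ge1+\rho$ on $H\setminus H_a$. So GS does not accept $E$.

The recursion therefore ends with exactly $K$ clusters, each the home of one population. Let $C_a$ be the home of $a$. By (9),
$$|C_a\,\triangle\,H_a|\le C|H_a|/\log n. \tag{10}$$

**Step 4: The labels of $H'$.** Fix $a\ne b$, write $f=f_{ab}$ and put $T=(\log n)^{1/3}$. Let
$$A=\{x\in C_a\cap H_a:|f(x)-P_af|\le T\sigma_a(f)\},$$
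and define $B$ in the same way for $b$. By Chebyshev's inequality, (6) and (10),
$$|A|/|C_a|\ge1-T^{-2}-C/\log n\ge1-\tau .$$
So PC considers the pair $(A,B)$. Integrating distribution functions and using (6), we get
$$\widehat P_A(f-P_af)^2\le\frac{|H_a|}{|A|}\widehat P_{H_a}\min\{(f-P_af)^2,T^2\sigma_a^2(f)\}\le\frac{|H_a|}{|A|}\Big(1+\frac{CT^2}{\log n}\Big)\sigma_a^2(f).$$
Thus $\sigma_A(f)$ and $|\widehat P_Af-P_af|$ are both at most $(1+o(1))\sigma_a(f)$. The same holds for $B$. By (5), $\Lambda(\widehat P_A,\widehat P_B)\ge(1-o(1))\lambda$.

The triple kept by PC therefore has ratio at least $(1-o(1))\lambda$. By (10) and $\tau=o(1)$, (7) applies to its two sets. The triple depends only on $H$. By Lemma 2, the probability of a wrong label in $H'$ is at most $|H'|K\psi(t)$.

**Step 5: The labels of $H$.** Consider PC applied with the true clusters $H'_1,\dots,H'_K$. This classifier is independent of $H$. By the argument of Step 4, it mislabels a member of $H$ with probability at most $|H|K\psi(t)$. When $H'$ has been labelled correctly, it is the classifier that CURBS-G uses.

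Adding the failure probabilities gives $2nK\psi(t)+n^{-2}$. ∎

## Proof of Theorem 3

*(a)* By Proposition 1(a), log-concave laws are regular with $M=M(m)$. For small $\varepsilon'>0$ and $u=(1+\varepsilon')\log nK$, we have $(1-\varepsilon')\Lambda\ge(1+\varepsilon')u^m/m!$. Theorem 2 and Proposition 1(b) bound the failure probability by $2(nK)^{-\varepsilon'}+n^{-2}$.

*(b)* We use the following lemma.

**Lemma 3.** *Let $P_a=P_1(\cdot\mid U_a)$ for $a\ge2$, let $\nu\ge3$, and let the observations come in uniformly random order. Then every procedure is perfect with probability at most*
$$\Big\{1-P_1\Big(\bigcup_{a\ge2}U_a\Big)\Big\}^{n_1}+\frac1\nu .$$

*Proof.* Let $\mathcal Z$ be the set of labellings with the right sizes in which every observation labelled $a\ge2$ lies in $U_a$. Given the data, the true labelling is uniform on $\mathcal Z$. Let $\mathcal Z_0\subseteq\mathcal Z$ consist of the labellings that induce the output partition and give label 1 to an observation lying in some $U_a$.

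Swapping the label of that observation with the label of any observation labelled $a$ gives at least $\nu$ members of $\mathcal Z$. The original labelling is recovered from any of them by a majority vote in each output cluster. Hence $|\mathcal Z_0|\le|\mathcal Z|/\nu$. The first term of the bound is the probability that no member of population 1 lies in any $U_a$. ∎

Let $I_u=[u,u+u^{-m}]$. Under the standard exponential law, $L_m$ has mean $0$ and variance $1$. On $I_u$, we have $|L_m|=(1+o(1))u^m/m!$, and $L_m$ varies by $O(1/u)$. So for the exponential law and its conditioning on $I_u$,
$$\text{the ratio of }L_m\text{ is }(1+o(1))u^m/m!\qquad(u\to\infty). \tag{11}$$
For $u\ge1$, the exponential probability of $I_u$ is $q_u\ge e^{-u}u^{-m}/2$.

Let $P_1$ have independent standard exponential coordinates. Put $U_a=\{x_{a-1}\in I_u\}$ and $P_a=P_1(\cdot\mid U_a)$. Take $u=(1-\varepsilon')\log nK$, where $\varepsilon'>0$ and $(1-\varepsilon')^m>1-\varepsilon$. By (11), the function $L_m(x_{a-1})$ separates $P_a$ from every other population with the required ratio. Moreover,
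$$n_1(K-1)q_u\ge nKq_u/4\to\infty .$$
So the bound of Lemma 3, which is $(1-q_u)^{n_1(K-1)}+1/\nu$, tends to zero.

*(c)* Sufficiency follows from Theorem 2 and Proposition 1(a).

For two translates of a $t_\alpha$ law, the shift is proportional to $\Lambda$. Their densities therefore overlap in mass $q\ge c(1+\Lambda)^{-\alpha}$, and $nq\to\infty$. Write $P_a=qR+(1-q)R_a$ with a common law $R$. Reveal which observations were drawn from $R$, and the labels of all the others. If $k_a$ members of population $a$ were drawn from $R$, the remaining labels are uniform over $\binom{k_1+k_2}{k_1}$ arrangements. At most two of these induce the output partition. Since $k_1,k_2\to\infty$ in probability, the claim follows. ∎

## Proof of Theorem 4

*Running time.* To find a witness, put $q=\lceil2/\rho\rceil$. For each $\theta\in\{1/q,\dots,(q-1)/q\}$, maximize
$$\frac{(\widehat P_Af-\widehat P_Bf)^2}{\sigma_A^2(f)/\theta+\sigma_B^2(f)/(1-\theta)}$$
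over $f$, and keep the best solution. Each maximization, including the detection of an infinite value, is a linear algebra problem of order $D$.

The denominator is always at least $\{\sigma_A(f)+\sigma_B(f)\}^2$. For an optimal $f$ with finite positive ratio, put $\theta^*=\sigma_A(f)/\{\sigma_A(f)+\sigma_B(f)\}$. Some grid point satisfies both $\theta\ge(1-2/q)\theta^*$ and $1-\theta\ge(1-2/q)(1-\theta^*)$. At that point the denominator is at most $\{\sigma_A(f)+\sigma_B(f)\}^2/(1-2/q)$. So the best solution is a witness.

There are at most $\sqrt{\log n}$ clusters. A doubling step therefore costs $(ND^2+D^3)(\log n)^{O(1)}$, and all such steps together cost at most $n^{1+2\gamma+o(1)}$.

In the initial step, GS can enumerate $A$ and, for each observation, either the statement $g\le1$ or an index and a sign certifying $g\ge1+\rho$. For each choice, every member of $\mathcal G$ must satisfy $O(N)$ linear inequalities. Their feasibility can be decided by enumerating the sets of tight constraints. PC enumerates at most $2^N$ pairs of subsets for each pair of clusters. The total cost is $\exp\{O(N\log N)\}=n^{o(1)}$, because $N\le\sqrt{\log n}$.

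*(a)* Attach one coin to each observation, once and for all. For a power of two $N$, define two events.

- $F_N$: CURBS-G is not perfect on the first $N$ observations.
- $F_N'$: Step 2 of CURBS-D, given the true partition of the first $N$ observations, mislabels one of the next $N$.

Neither event depends on $n$. For large $N$, Theorem 2 applies, because the population sizes are of order $N$ and $\gamma<1$. So $\sum_N\Pr(F_N)<\infty$.

For $F'_N$, put $\lambda=\min(\Lambda^{(N)},N)$ and take $f=f_{ab}$ as in (5). Let $A$ and $B$ be the true clusters of $a$ and $b$. By (A1) and Chebyshev's inequality,
$$\widehat P_A(f-P_af)^2\le(1+N^{-1/4})\sigma_a^2(f),$$
except with probability $O(N^{-1/2})$. The same holds for $B$. As in Step 4 above, the witness then has ratio at least $(1-o(1))\lambda$. By (6), the other hypotheses of Lemma 2 hold except with probability $O(N^{-4})$. Using $\psi^{(N)}(t)\le t^{-2}$ when $\lambda=N$, we get
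$$\Pr(F'_N)\le NK\psi^{(N)}\big((1-\varepsilon)\Lambda^{(N)}\big)+O(N^{-1/2}).$$
This is summable over the powers of two.

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. The size of the initial sample tends to infinity with $n$. So for all large $n$, the initial partition is correct, and by induction so is every later one.

*(b)* For $d=\lfloor N^{\gamma/m}\rfloor$, we have $\log d\sim(\gamma/m)\log N$. For small $\varepsilon>0$ and large $N$, the hypothesis gives
$$(1-\varepsilon)\Lambda^{(N)}\ge(1+\varepsilon)\{(1+\varepsilon)\log N\}^m/m! .$$
By Proposition 1, the populations are uniformly regular, and the summand in (a) is at most $N^{-\varepsilon}$.

*(c)* Choose $\theta\in(0,1)$ with $\theta^m/m!\ge c$. Put
$$N_j=2^{(j+1)!},\qquad u_j=\theta\log N_j,\qquad p_j=N_{j-1}+1 .$$
Under $P_1$, let $T_1,T_2,\dots$ be independent standard exponential variables. Under $P_2$, let them be independent, with $T_j$ conditioned on $I_{u_j}$. An observation consists of the blocks $a_jY_j$, $j\ge1$, where
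$$Y_j=\delta_jT_jv_j+(I-v_jv_j^{\top})G_j\in\mathbb R^{p_j}.$$
Here $v_j$ is a unit vector and the $G_j$ are independent standard Gaussian vectors. The numbers $\delta_j>0$ are chosen below. The numbers $a_j>0$ are small enough for the observation to lie in $\ell^2$.

Both laws are log-concave, as linear images of products of log-concave laws. Suppose that $p_1+\dots+p_j\le d<p_1+\dots+p_{j+1}$. Then $T_j$ is a linear function of the first $d$ coordinates, and $\log d\le(1+o(1))\log N_j$. By (11), $\liminf_d\Lambda_d/(\log d)^m\ge c$, whatever the $v_j$.

Now draw the $v_j$ independently and uniformly. Fix the labels, and consider block $j$ of the first $N=N_{j-1}$ observations. The joint law of these $N$ vectors is invariant under a common orthogonal transformation. It is therefore generated from their Gram matrix by a randomization which does not depend on $\delta_j$ or on the labels. The Gram matrix is
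$$\delta_j^2\,\mathbf T\mathbf T^\top+\mathbf W .$$
Here $\mathbf T$ collects the $N$ values of $T_j$, and $\mathbf W$ is an independent $N\times N$ Wishart matrix with $p_j-1=N$ degrees of freedom.

The matrix $\mathbf W$ has a density, and translation is continuous in $L^1$. By dominated convergence, we can choose $\delta_j$ so that the law of this block is within total variation $2^{-j}$ of its law for $\delta_j=0$, for each of the finitely many label vectors. The latter law does not depend on the labels.

Take $n=N_j$. Given the labels, the blocks are independent. So replacing all blocks after the $j$-th by noise independent of the labels changes the probability of success by at most $2^{-j}$. After this replacement, the data are a randomized function of the vectors $(T_1,\dots,T_j)$ of the $n$ observations. For these vectors, $P_2=P_1(\cdot\mid U)$ with $U=\prod_{i\le j}I_{u_i}$. Since $\sum_{i<j}u_i=o(u_j)$,
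$$P_1(U)=\prod_{i\le j}q_{u_i}=n^{-\theta+o(1)}.$$
Both populations have at least $n/3$ members with probability tending to one. By Lemma 3, the probability of success at $n=N_j$, averaged over the $v_i$, tends to zero. By Fatou's lemma, its lower limit is zero for almost every fixed sequence $(v_i)$. ∎

## Proof of Corollary 1

We show that $\Lambda_d\ge c\sqrt{d/\log d}$ for large $d$, so that Theorem 4(b) applies. Constants may depend on the populations.

*(a)* Let $c_a<c_b$. A subscript $d$ denotes the first $d$ scores. The covariance $\Gamma_d$ of $Z_d$ is invertible. Put
$$Y=\Gamma_d^{-1/2}Z_d,\qquad v=\Gamma_d^{-1/2}(\mu_b-\mu_a)_d,\qquad f(x)=\|\Gamma_d^{-1/2}(x-\mu_a)_d\|^2 .$$
An isotropic log-concave law on $\mathbb R^d$, $d\ge2$, has Poincaré constant $O(\log d)$ (Klartag, 2023). Hence $\operatorname{Var}\|Y\|^2\le Cd\log d$. It follows that
$$P_bf-P_af=(c_b^2-c_a^2)d+\|v\|^2,\qquad \sigma_a(f)+\sigma_b(f)\le C\big(\sqrt{d\log d}+\|v\|\big).$$
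The first quantity is at least $c\max(d,\sqrt d\,\|v\|)$, which gives the claim.

*(b)* Take
$$f=\sum_{j\le d}\operatorname{sign}(\theta_{jb}-\theta_{ja})\,\frac{\xi_j^2}{\max(\theta_{ja},\theta_{jb})}.$$
The difference of its means is at least $cd$ for large $d$. By independence and (A1), both variances are at most $Cd$.

*(c)* The density of $\log|Z_j|$ is proportional to $e^x(1+e^{2x}/3)^{-2}$, which is log-concave. For $f=\sum_{j\le d}\xi_j$, the means differ by $d\,|\log(c_b/c_a)|$, and both variances are $O(d)$. ∎
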